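# The Value of Timing in Hostile Environments with Reversible Obstacles

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Path Planning in Hostile Environments problem of Banfi, Shree, and Campbell, an agent crosses a graph while avoiding unseen obstacles that move as Markov chains. We ask how much the agent gains by choosing *when* to move, in addition to *where*. For reversible obstacles in steady state, the largest possible gain is a logarithmic factor. On $n$ vertices, every path meets such an obstacle with probability at least the stationary mass to which it is exposed, divided by $O(\log n)$. A fractal schedule of pauses attains this bound in a corridor. Consequently, when interception regions and static obstacles have bounded size, the simplest heuristic of Banfi et al. approximates the minimum interception probability within a factor $O(\log n)$. We prove that a factor $c\log n$ is NP-hard to achieve, even with one random walker and single-vertex static obstacles. For lazy random walkers with arbitrary initial positions, under the same size bound, we give a pseudo-polynomial time algorithm whose ratio is polylogarithmic in the instance size, the deadline, and the inverse of the optimum.

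## 1. Introduction

A guard performs a random walk in a corridor of $k$ cells, starting from a uniformly random cell. An agent must pass through every cell. It may pause in safe niches along the way, but it never sees the guard. Whatever it does, the expected number of meetings is at least one, and if it runs straight through, it is caught with constant probability. Can pausing help?

It can. Suppose that the agent enters cell $x$ at the time obtained by writing $x$ in binary and reading the digits in base four. It is then caught with probability $O(1/\log k)$, and no schedule does better by more than a constant factor. The pauses make the meetings arrive in clusters, so that most trajectories of the guard contain none.

This paper studies the phenomenon in the Path Planning in Hostile Environments (PPHE) model of Banfi, Shree, and Campbell (2020). They proved NP-hardness and proposed a *history-independent* heuristic, which charges each step as if no earlier step had been taken. The heuristic did well in their simulations, but they proved no approximation ratio. It ignores precisely the clustering described above. We show that, for reversible obstacles in steady state with bounded interception regions, this costs at most a logarithmic factor, and that no polynomial time algorithm can avoid such a loss unless P = NP.

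Section 2 gives the model and the results. Section 3 bounds the value of timing and analyzes the heuristic, and Section 4 treats the corridor. Section 5 removes the steady-state assumption. Section 6 discusses earlier work, and Section 7 concludes. The hardness proof is in Appendix A.

## 2. Problem Setting

### 2.1 Environment and Obstacles

Let $G=(V,E)$ be a connected undirected graph on $n$ vertices, with start $v_s$, goal $v_g\ne v_s$, and a deadline $T$ at least their distance. A *path* is a sequence $\pi=(\pi_0,\dots,\pi_\ell)$ from $v_s$ to $v_g$, with $\ell\le T$, whose consecutive vertices are equal or adjacent.

Each obstacle $o$ exists with probability $p_o$, and different obstacles are independent.

- A *static* obstacle $s\in S$ occupies a set $V(s)\subseteq V\setminus\{v_s,v_g\}$. We put $q_s(\pi)=1$ if $\pi$ visits $V(s)$, and $q_s(\pi)=0$ otherwise.
- A *dynamic* obstacle $d\in D$ is a Markov chain $X^d$ on $V$, with matrix $M_d$ and a given initial distribution. It intercepts an agent at $v$ from the vertices of a set $N^d(v)$. We put
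$$q_d(\pi)=\Pr[X^d_t\in N^d(\pi_t)\text{ for some }1\le t\le \ell].$$

PPHE asks for a path minimizing the *risk* $R(\pi)=1-\prod_o(1-p_oq_o(\pi))$. We denote the minimum by $R^*$ and will use
$$R(\pi)\le\sum_o p_oq_o(\pi)\le-\ln(1-R(\pi)).\tag{1}$$

### 2.2 Reversible Obstacles

A dynamic obstacle is *reversible* if it stays in a set of vertices carrying a positive probability vector $\mu_d$ with $\mu_d(u)M_d(u,v)=\mu_d(v)M_d(v,u)$. We delete the vertices outside this set from each $N^d(v)$. The obstacle is *in steady state* if its initial distribution is $\mu_d$. It is *lazy* if $M_d(u,u)\ge1/2$ for all $u$.

**Example 1.** The *lazy random walk* on $G$ stays put with probability $1/2$ and otherwise moves to a uniform neighbor. It is reversible, with $\mu(u)=\deg(u)/2|E|\ge n^{-2}$. This is the motion model in the Office and Museum experiments of Banfi et al.

Let $\kappa\ge1$ be an upper bound on all the numbers $|V(s)|$, $|N^d(v)|$, and $|\{v:u\in N^d(v)\}|$. Single-vertex static obstacles and same-vertex interception give $\kappa=1$. Finally, put
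$$\Lambda(k)=1+8\lceil\log_2k\rceil,\qquad\Lambda=\Lambda(\min\{n,T\}).$$

### 2.3 Main Results

The first theorem limits what any schedule can achieve.

**Theorem 1.** *Let $X$ be a finite reversible Markov chain started from its reversing distribution $\mu$. Assign a time $t(u)$ to each state $u$ of a nonempty set $A$, using $k$ distinct times. Then*
$$\Pr[X_{t(u)}=u\text{ for some }u\in A]\ \ge\ \mu(A)/\Lambda(k).$$

**Theorem 2.** *If all dynamic obstacles are reversible and in steady state, the history-independent heuristic returns a path of risk at most $4\kappa\Lambda R^*$. On these instances it can be run in polynomial time, even if $T$ is given in binary.*

The *corridor instance* has cells $0,\dots,k-1$ forming a line, where $k\ge2$ is a power of two. Each pair of consecutive cells has an additional common neighbor, its *niche*. The start is attached to cell $0$ and the goal to cell $k-1$. The only obstacle exists surely and starts in a uniform cell. It moves to each adjacent cell with probability $1/4$, otherwise stays put, and intercepts only in its own cell.

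**Theorem 3.** *In the corridor instance, uniformly for $T\ge k+1$,*
$$R^*=\Theta\!\left(\frac1{\log(2\min\{T/k,\,k\})}\right).$$

Thus Theorem 1 is tight up to a constant factor. So is Theorem 2 for bounded $\kappa$, and no other efficient algorithm does better.

**Theorem 4.** *For some $c>0$, it is NP-hard to approximate $R^*$ within a factor $c\log n$, even when all of the following hold:*

1. *there is one dynamic obstacle; it exists surely and is the lazy random walk on $G$ in steady state;*
2. *it intercepts only at its own vertex;*
3. *each static obstacle is a single vertex with $p_s=1/10$;*
4. *$T\le n$.*

*Moreover, fix a rational $\varepsilon\in(0,1/2)$. With several such walkers and $p_s=1-\varepsilon$, it is NP-hard to distinguish $R^*\le\varepsilon$ from $R^*\ge1-\varepsilon$.*

The last result allows, in particular, known initial positions. Let $\mu_{\min}$ be the least entry of the vectors $\mu_d$.

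**Theorem 5.** *Suppose that $D\neq\emptyset$ and that all dynamic obstacles are lazy and reversible, with arbitrary initial distributions. An algorithm running in time polynomial in $T$ and the input size returns a path $\pi$ such that, for every $\varepsilon\in(0,1)$,*
$$R(\pi)=O\big(\kappa L^4(R^*+\varepsilon)\big),\qquad L=\log_2\frac{2nT|D|}{\varepsilon\,\mu_{\min}}.$$

For lazy random walks and $0<R^*<1$, the choice $\varepsilon=R^*$ gives the ratio $O(\kappa\log^4(2nT|D|/R^*))$.

### 2.4 Remarks

All ratios concern the risk, rather than the survival probability. Implicit constants are absolute. As in the original model, static obstacles do not block dynamic ones, and Theorem 4 uses this.

Reversibility cannot be dropped from Theorems 1 and 2.

**Example 2.** A guard circles a ring of $2k$ vertices clockwise at unit speed, from a uniform position, and intercepts at its own vertex. The start and goal are antipodal. The clockwise route has risk $1/(2k)$, although it visits stationary mass $1/2$. The counterclockwise route has risk $1/2$. The heuristic gives both routes the same weight.

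## 3. Obstacles in Steady State

Inner products and norms in this section are those of $L^2(\mu)$, on which $M$ is a self-adjoint contraction. Throughout the paper we use the second-moment bound $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2$ for $Z\ge0$.

### 3.1 A Limit on the Value of Timing

**Lemma 1.** *For every set of states $B$ and all integers $j(u)\ge0$, the function $F=\sum_{u\in B}M^{j(u)}\mathbf 1_u$ satisfies $\|F\|^2\le8\mu(B)$.*

*Proof.* We recall Rota's (1962) maximal argument. For any function $g$, reversibility gives
$$Y_j:=M^jg(X_j)=\mathbb E[g(X_0)\mid X_j,X_{j+1},\dots],$$
so $(Y_j)$ is a reverse martingale. Also $M^{2j}g(X_0)=\mathbb E[Y_j\mid X_0]$. Doob's inequality therefore yields $\|\sup_j|M^{2j}g|\,\|\le2\|g\|$. Applying this to $g$ and to $Mg$ gives $\|\sup_j|M^jg|\,\|\le\sqrt8\,\|g\|$. With $g=F$,
$$\|F\|^2=\sum_{u\in B}\mu(u)\,(M^{j(u)}F)(u)\le\sqrt{\mu(B)}\,\sqrt8\,\|F\|.\qquad\square$$

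*Proof of Theorem 1.* Let $Z_A$ count the states $u\in A$ with $X_{t(u)}=u$, so that $\mathbb EZ_A=\mu(A)$. It suffices to show $\mathbb EZ_A^2\le\Lambda(k)\mu(A)$. We use induction on $k$. If $k=1$, then $Z_A$ is an indicator.

Otherwise, split $A$ into an early part $B$ and a late part $B'$, each using at most $\lceil k/2\rceil$ times. Choose an integer $\tau$ with $t(u)\le\tau\le t(v)$ for all $u\in B$ and $v\in B'$. Self-adjointness and Lemma 1 give
$$\mathbb E[Z_BZ_{B'}]=\Big\langle\sum_{u\in B}M^{\tau-t(u)}\mathbf 1_u,\ \sum_{v\in B'}M^{t(v)-\tau}\mathbf 1_v\Big\rangle\le8\sqrt{\mu(B)\mu(B')}\le4\mu(A).$$
Hence $\mathbb EZ_A^2\le(\Lambda(\lceil k/2\rceil)+8)\mu(A)=\Lambda(k)\mu(A)$. $\square$

### 3.2 The History-Independent Heuristic

Put $m_d(v)=\mu_d(N^d(v))$, and let $m_s$ be the indicator of $V(s)$. In steady state, the heuristic (Banfi et al., 2020, Algorithm 1) returns a path minimizing
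$$W(\pi)=-\sum_{t=1}^{\ell}\sum_o\ln(1-p_om_o(\pi_t)).$$
The weights are nonnegative and do not depend on time. A minimizer can thus be found by the Bellman–Ford algorithm among paths with at most $\min\{T,n-1\}$ edges.

**Observation 1.** *For $a\le b$, there are times $a<t_1<\dots<t_r\le b$, with $r\ge0$, such that $\pi_a,\pi_{t_1},\dots,\pi_{t_r}$ is a simple path ending at $\pi_b$.*

This is the *loop erasure*: repeatedly jump to the last visit to the current vertex and take the next step.

*Proof of Theorem 2.* We may assume $R^*<1/(4\kappa\Lambda)$. Let $\pi$ be optimal, and let $\gamma_0,\dots,\gamma_r$ be its loop erasure.

For a dynamic obstacle $d$, let $A=\bigcup_{j\ge1}N^d(\gamma_j)$. Assign to each $u\in A$ a time at which $\pi$ is exposed to $u$. Each $u$ lies in at most $\kappa$ of the sets $N^d(\gamma_j)$, so Theorem 1 gives
$$\sum_{j\ge1}m_d(\gamma_j)\le\kappa\mu_d(A)\le\kappa\Lambda q_d(\pi).$$
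For a static obstacle, $\sum_jm_s(\gamma_j)\le\kappa q_s(\pi)$. Since $R^*<1/4$, inequality (1) now gives
$$\sum_{j\ge1}\sum_op_om_o(\gamma_j)\le\tfrac43\kappa\Lambda R^*<\tfrac13.$$
As $-\ln(1-x)\le3x/2$ on $[0,1/3]$, we get $W(\gamma)\le2\kappa\Lambda R^*$. By the union bound, the returned path $\pi'$ satisfies $R(\pi')\le W(\pi')\le W(\gamma)$. $\square$

## 4. Crossing a Corridor

### 4.1 Three Tools

These tools are used again in Appendix A.

**Lemma 2.** *Let $Q$ move to each neighbor with probability $1/4$, and otherwise stay put, on a corridor or on a ring of even length. Let $x,y$ be at distance $z\ge1$. Then*
$$Q^t(x,y)\le\min\{2/z,\ 3t/z^3\}.$$
*There is also an absolute $c_0>0$ such that $Q^t(x,y)\ge c_0/\sqrt t$ whenever $z\le\min\{t,5\sqrt t\}$.*

*Proof.* On a ring, induction on $t$ shows that $Q^t(x,y)$ is a nonincreasing function of the distance. The total mass is $1$, and the mean squared distance is at most $t/2$. Summing over the distances $1,\dots,z$ gives the bounds $1/z$ and $3t/(2z^3)$. The corridor walk is obtained by folding a ring in two, which at most doubles these bounds.

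Both walks are images of the lazy walk on $\mathbb Z$, so $Q^t(x,y)\ge4^{-t}\binom{2t}{t+z}$. Stirling's formula gives the lower bound. $\square$

**Lemma 3.** *Let $X$ be a Markov chain and $E_j=\{X_{t_j}=x_j\}$, with $t_1<t_2<\cdots$ a finite sequence. Suppose that $\sum_{j'>j}M^{t_{j'}-t_j}(x_j,x_{j'})\ge a>0$ for every $j$ outside a set $J$. Then*
$$\Pr\Big[\bigcup_jE_j\Big]\le\sum_{j\in J}\Pr[E_j]+\frac1a\sum_j\Pr[E_j].$$

*Proof.* Given that the first event to occur has index $j\notin J$, the expected number of events that occur is at least $a$, by the Markov property. Unconditionally this expectation is $\sum_j\Pr[E_j]$. So the first index lies outside $J$ with probability at most $a^{-1}\sum_j\Pr[E_j]$. $\square$

For $x=\sum_ix_i2^i$ in binary, put $\beta(x)=\sum_ix_i4^i$. This function is strictly increasing. If $x_i=0$, let $J_i(x)$ consist of the $2^i$ integers that agree with $x$ above digit $i$ and have digit $i$ equal to $1$.

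**Observation 2.** *For fixed $x$, the sets $J_i(x)$ are disjoint. Each $y\in J_i(x)$ satisfies*
$$0<y-x<2^{i+1},\qquad\tfrac23\,4^i\le\beta(y)-\beta(x)\le\tfrac43\,4^i.$$
*Among $h$ uniformly random binary digits, fewer than $h/4$ are zero with probability at most $4/h$.*

The bounds on $\beta$ follow from $\sum_{j<i}4^j<4^i/3$. The last claim is Chebyshev's inequality.

### 4.2 Proof of Theorem 3

*Upper bound.* Let $h=\lfloor\log_2\min\{(T-1)/k,k\}\rfloor$. We may assume $h\ge1$. The agent occupies cell $x$ only at time
$$t(x)=1+4^h\lfloor x/2^h\rfloor+\beta(x\bmod2^h),$$
and spends the intervening steps in niches. These times increase strictly, and the goal is reached by time $k2^h+1\le T$.

Suppose that $x_i=0$, $i<h$, and $y\in J_i(x)$. Then $\Delta=t(y)-t(x)$ equals $\beta(y)-\beta(x)$. By Observation 2, $y-x\le\min\{\Delta,5\sqrt\Delta\}$ and $\Delta\le4^{i+1}$. Lemma 2 gives
$$\sum_{y\in J_i(x)}Q^{t(y)-t(x)}(x,y)\ge2^i\cdot\frac{c_0}{2^{i+1}}=\frac{c_0}2.$$
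All but a fraction $4/h$ of the cells have at least $h/4$ such digits. Lemma 3, with $a=c_0h/8$, bounds the risk by $(4+8/c_0)/h$.

*Lower bound.* Every path visits all cells, and its first-visit times $\tau(x)$ increase with $x$. Let $Z$ count the cells with $X_{\tau(x)}=x$, so that $\mathbb EZ=1$. For each $z$ we have $\sum_x(\tau(x+z)-\tau(x))\le zT$. By Lemma 2,
$$\mathbb EZ^2=1+\frac2k\sum_{z=1}^{k-1}\sum_xQ^{\tau(x+z)-\tau(x)}(x,x+z)\le1+2\sum_{z=1}^{k-1}\min\Big\{\frac2z,\frac{3T}{kz^2}\Big\}.$$
This is $O(\log(2\min\{T/k,k\}))$, and the second-moment bound completes the proof. $\square$

## 5. Arbitrary Initial Distributions

Outside steady state, the agent may need to wait for an obstacle to leave a region. The history-independent heuristic charges such a wait once per step, even when every step is threatened by the same trajectory. We charge each wait as a whole.

### 5.1 The Algorithm

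A *stay* $(v,a,b)$ keeps the agent at $v$ during steps $a,\dots,b$. Its cost is
$$\sum_{s:\,v\in V(s)}p_s+\sum_dp_d\Pr[X^d_t\in N^d(v)\text{ for some }a\le t\le b].$$
The algorithm has three steps.

1. Compute the costs of all stays with $1\le a\le b\le T$. For each $d,v,a$, evolve the distribution of $X^d$ and delete its mass on $N^d(v)$ at every step from $a$ on.
2. Create an arc from $(u,a-1)$ to $(v,b)$, with the cost of $(v,a,b)$, whenever $u,v$ are equal or adjacent.
3. Return a cheapest route from $(v_s,0)$ to some $(v_g,t)$.

The running time is polynomial in $T$ and the input size. By the union bound, the returned path has risk at most its cost. It remains to exhibit a cheap sequence of stays.

### 5.2 Comparison with the Steady State

Fix $\varepsilon$, and put $\eta=\varepsilon/|D|$, so that $L\ge\ln(1/(\eta\mu_{\min}))$. Fix a dynamic obstacle and drop its index. Write $\Pr$ for its actual law and $\Pr_\mu$ for its law in steady state, and put
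$$\rho_t(u)=\Pr[X_t=u]/\mu(u)\le1/\mu_{\min}.$$
We say that $X$ *hits* a set $B$ of vertex–time pairs if $X_t=u$ for some $(u,t)\in B$.

**Lemma 4.** *Let $B$ be finite. Let $w\ge0$ be weights on $B$ such that $\Pr_\mu[X\text{ hits }B']\ge w(B')$ for every $B'\subseteq B$. Then*
$$\sum_{(u,t)\in B}w(u,t)\rho_t(u)\le\eta+L\Pr[X\text{ hits }B].$$

*Proof.* Decomposing according to the last hit gives
$$\Pr[X\text{ hits }B']=\sum_{(u,t)\in B'}\rho_t(u)\mu(u)\Pr[\text{no hit of }B'\text{ after }t\mid X_t=u].\tag{2}$$
The conditional probabilities do not depend on the initial distribution, and $\rho\equiv1$ in steady state. So the set $B_\lambda=\{(u,t)\in B:\rho_t(u)\ge\lambda\}$ satisfies
$$\Pr[X\text{ hits }B]\ge\lambda\Pr{}_\mu[X\text{ hits }B_\lambda]\ge\lambda w(B_\lambda).$$
The sum in the statement equals $\int_0^{1/\mu_{\min}}w(B_\lambda)\,d\lambda$. Use $w(B_\lambda)\le1$ for $\lambda\le\eta$ and the last display for $\lambda>\eta$. $\square$

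The next lemma says that arriving slightly early is never much worse. It rests on a theorem of Sağlam (2018, Theorem 1.3): if $H$ is a symmetric matrix with nonnegative entries, $f,g$ are nonnegative Euclidean unit vectors, and $m_t=g^\top H^tf$, then $m_{t'}\ge m_t^{t'/t}$ for positive integers $t'\ge t$ of the same parity.

**Lemma 5.** *If $1\le t\le t'\le(1+3/L)t$, then $\rho_t(u)\le2e^3\rho_{t'}(u)+\eta$.*

*Proof.* Assume $\rho_t(u)>\eta$. Take $H(x,y)=\sqrt{\mu(x)/\mu(y)}\,M(x,y)$ and $g=\mathbf 1_u$. Take $f=f_0/|f_0|$, where $f_0=\sqrt\mu\,\rho_0$ has Euclidean length at most $\mu_{\min}^{-1/2}$. Then $m_j=\sqrt{\mu(u)}\,\rho_j(u)/|f_0|$ for all $j$, and $m_t\ge\eta\mu_{\min}\ge e^{-L}$.

Let $t''\in\{t'-1,t'\}$ have the parity of $t$. Sağlam's inequality gives $m_{t''}\ge m_t\cdot m_t^{(t''-t)/t}\ge e^{-3}m_t$. Laziness gives $m_{t'}\ge m_{t''}/2$. $\square$

Finally, we compare waiting with moving. For $m\ge1$, put
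$$\Gamma(u)=\sum_{j=0}^{m-1}M^j(u,u),\qquad\varphi(u)=\mu(u)/\Gamma(u).$$

**Lemma 6.** *In steady state:*

*(a) $X$ visits $u$ during a given interval of at most $2m$ steps with probability at most $3m\varphi(u)$.*

*(b) If $B$ contains at most one pair per time, and its times lie in an interval of $m$ steps, then $X$ hits $B$ with probability at least $\frac12\sum_{(u,t)\in B}\varphi(u)$.*

*Proof.* (a) Extend the interval by $m$ steps. The expected number of visits to $u$ in the extended interval is at most $3m\mu(u)$. Given a visit in the original interval, it is at least $\Gamma(u)$.

(b) For $(u_t,t)\in B$, put $f_t=\mathbf 1_{u_t}/\Gamma(u_t)$. Then $Z=\sum_tf_t(X_t)$ has mean $\sum_t\varphi(u_t)$. A lazy reversible matrix is positive semidefinite on $L^2(\mu)$, so
$$2\langle f_t,M^jf_{t'}\rangle\le\langle f_t,M^jf_t\rangle+\langle f_{t'},M^jf_{t'}\rangle.$$
Therefore
$$\mathbb EZ^2\le\sum_{t,t'}\langle f_t,M^{|t-t'|}f_t\rangle\le\sum_t\frac{2\mu(u_t)\Gamma(u_t)}{\Gamma(u_t)^2}=2\,\mathbb EZ.$$
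Apply the second-moment bound. $\square$

### 5.3 Proof of Theorem 5

We may assume $R^*\le1/2$. Let $\pi=(\pi_0,\dots,\pi_\ell)$ be an optimal path that meets $v_g$ only at its end, and write $q_o=q_o(\pi)$.

*Windows.* Put $a_1=1$, $a_{i+1}=a_i+\lceil a_i/L\rceil$, and $I_i=\{a_i,\dots,a_{i+1}-1\}$. Let $I_K$ contain $\ell$. Then $K\le1+2L\ln T=O(L^2)$.

Set $\tau_0=0$ and $\tau_K=\ell$, and choose $\tau_i$ uniformly in $I_i$ for $0<i<K$. The $i$th *window* is $\{\tau_{i-1}+1,\dots,\tau_i\}$. It has at most $2|I_i|$ steps. The first window is $\{1\}$, and for $i\ge2$,
$$\tau_i\le(1+1/L)a_i\le(1+1/L)^2(a_{i-1}+1)\le(1+3/L)(\tau_{i-1}+1).$$
Thus Lemma 5 applies to any two times $t\le t'$ of a window.

In window $i$, let $\gamma_j=\pi_{t_j}$, $1\le j\le r$, be the loop erasure from $\pi_{\tau_{i-1}}$ to $\pi_{\tau_i}$. The new path follows it at full speed, using one-step stays. If $i<K$, it spends the rest of the window in a single stay at $\pi_{\tau_i}$. We bound the cost of one window, first for a fixed dynamic obstacle and without the factor $p_d$.

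*Moving.* The new path reaches $\gamma_j$ at time $\tau_{i-1}+j\le t_j$. By Lemma 5, these stays cost at most
$$\sum_j\sum_{u\in N(\gamma_j)}\mu(u)\big(2e^3\rho_{t_j}(u)+\eta\big)\le2e^3\kappa\sum_{u\in A}\mu(u)\rho_{t(u)}(u)+\kappa\eta.$$
Here $A=\bigcup_jN(\gamma_j)$, and $t(u)$ maximizes $\rho_{t_j}(u)$ among the times $t_j$ with $u\in N(\gamma_j)$.

By Theorem 1, the weights $\mu(u)/\Lambda$ on the pairs $(u,t(u))$ satisfy the hypothesis of Lemma 4. Hitting any of these pairs intercepts $\pi$. The last sum is therefore at most $\Lambda(\eta+Lq_d)$. Since $\Lambda=O(L)$, moving costs $O(\kappa L^2(q_d+\eta))$.

*Waiting.* Let $i<K$, and define $\varphi$ with $m=|I_i|$. By (2), Lemma 5, and Lemma 6(a), the obstacle visits a given vertex $u$ during the wait with probability at most
$$\big(2e^3\rho_{\tau_i}(u)+\eta\big)\min\{1,3m\varphi(u)\}\le6e^3m\varphi(u)\rho_{\tau_i}(u)+\eta.$$
Averaging over $\tau_i$ bounds the expected cost of the wait by
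$$6e^3\sum_{t\in I_i}\sum_{u\in N(\pi_t)}\varphi(u)\rho_t(u)+\kappa\eta.$$
Split the pairs $(u,t)$ in this sum into $\kappa$ sets, each with at most one pair per time. By Lemma 6(b), Lemma 4 applies to each set with weights $\varphi/2$. The double sum is thus at most $2\kappa(\eta+Lq_d)$.

*Total.* A static obstacle is charged at most $\kappa+1$ times per window, and only if $q_s=1$. Summing over obstacles and windows, the expected cost is
$$O\Big(\kappa L^4\Big(\sum_op_oq_o+|D|\eta\Big)\Big)=O\big(\kappa L^4(R^*+\varepsilon)\big),$$
by (1). Some choice of the $\tau_i$ does at least this well, and so does the algorithm. $\square$

## 6. Related Work

The closest work is that of Banfi et al. (2020), from which we take the model and the heuristic. Their hardness result concerns exact optimization and uses guards with directed motion. Their second heuristic starts from the output of the first and accepts only improvements, so it inherits the ratio of Theorem 2. Among other models, Kumar et al. (2021) give a constant-factor approximation for crossing connected static obstacles in the plane. Kaczmarczyk et al. (2026) study teams of agents facing deterministic traps.

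Moving targets are well studied for Markov chains. Sousi and Winkler (2014) show that staying still is the best way to avoid a lazy walk on a torus, but not on every transitive graph. Oliveira and Peres (2019) bound the probability that a stationary lazy walk avoids a moving target, in terms of the duration and the maximal hitting time. Lemma 6 is a simple relative of these comparisons. Theorem 1 instead bounds the meeting probability by the mass visited, with no dependence on hitting or mixing times.

The corridor has a continuous precedent. Kaufman and Wu (1982) showed that a curve $t=f(x)$ can carry a set of positive length that is negligible for the heat equation; see also Heurteaux (1996). That the corridor risk tends to zero should be regarded as a discrete counterpart of their example. Theorem 3 determines the rate for every deadline, and Theorem 1 shows that no reversible chain in steady state permits a larger gain.

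Several of our tools are classical. Benjamini, Pemantle, and Peres (1995) develop the second-moment approach to hitting probabilities. The halving in Theorem 1 is the device of the Rademacher–Menshov inequality, combined here with Rota's maximal argument. The function $\beta$ is the Moser–de Bruijn sequence. Appendix A uses the usual list-decoding argument for Label Cover.

## 7. Conclusions

Against reversible obstacles in steady state, with $\kappa$ bounded, timing reduces the risk by at most a logarithmic factor. This gain can be attained, and deciding whether it is available is NP-hard. The history-independent heuristic therefore has the best possible order of approximation on this class, unless P = NP.

Two gaps remain. For lazy random walks with arbitrary initial distributions, we have not matched the fourth power of the logarithm in Theorem 5 with a lower bound. Also, our guarantees do not cover directed patrols, such as those in the grid experiments of Banfi et al. Example 2 shows that these need a different approach.

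## Appendix A. Proof of Theorem 4

A Label Cover instance is a bipartite multigraph of variables, with an alphabet $\Sigma$ and a set of allowed label pairs for each edge, or *constraint*. Its *value* is the largest fraction of constraints satisfied by a labeling. Dinur and Steurer (2014, Corollary 1.4 of the full version) prove the following. For every constant $a>0$, on instances of size $N$ with $|\Sigma|\le N$, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-a}$.

Take $a=3$ and assume that $N$ is large. Replace each constraint of normalized weight $w$ by $\lceil N^2w\rceil$ unweighted copies. This preserves value $1$ and raises any value by at most $1/N$. We may assume that every constraint has an allowed pair and that every variable occurs.

Let $F$ be the number of constraints, let $\sigma=|\Sigma|$, and let $m_x$ be the number of constraints containing variable $x$. Put
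$$h=\lceil\log_2(3F)\rceil,\qquad k=4^h,\qquad T=2k^2,\qquad K=(T+1)\sigma^2k.$$
Since $h=\Theta(\log N)$, negative instances have value at most $1/(2h^2)$.

The agent will choose labels for all constraints in each of $k$ *rounds*. If its choices are consistent, it repeatedly passes through the same rings of the construction and can time its passages as in Section 4. If they are inconsistent, its visits are spread too thinly for meetings to cluster.

### The Rings

For each variable $x$ and label $a$, create $2k$ layers in cyclic order. For $0\le j<k$, layer $2j$ contains a *cell* $(x,a,e,j)$ for each constraint $e\ni x$, and layer $2j+1$ contains $K$ *connectors*. Join consecutive layers completely by *ring edges*. Place a static obstacle on every connector.

### The Track

Create $Fk$ stages in series, one for each round $j$ and constraint $e=(x,y)$, ordered by round. Consecutive stages share a *junction* vertex. The first junction is $v_s$ and the last is $v_g$. Stage $(j,e)$ has the following *track edges*:

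- from its entry junction to every cell $(x,a,e,j)$;
- from $(x,a,e,j)$ to $(y,b,e,j)$, for each allowed pair $(a,b)$;
- from every cell $(y,b,e,j)$ to its exit junction.

The resulting graph $G$ is connected and has polynomial size. Also $T\le K\le n$ and $h=\Theta(\log n)$. The dynamic obstacle $X$ is the lazy random walk on $G$ in steady state.

### Ignoring the Track Edges

Let $Y$ be the lazy random walk on the ring edges alone, started from its degree-proportional distribution. There are $4F\sigma kK$ ring edges and at most $3Fk\sigma^2$ track edges, so the latter form a fraction $\theta\le\sigma/K$ of all edges.

Generate $X_0$ as a random endpoint of a uniform edge. At each step, pick a uniform incident edge and traverse it with probability $1/2$. By stationarity, each of the $T+1$ picked edges is a track edge with probability $\theta$. Until one is picked, $X$ can be coupled to equal $Y$. Hence, for every path, the probabilities of meeting $X$ and of meeting $Y$ differ by at most
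$$(T+1)\theta\le1/(\sigma k).\tag{3}$$

Under $Y$, every cell has stationary mass $\omega=1/(4F\sigma k)$. The layer index follows the walk $Q$ of Lemma 2 on a ring of length $2k$. Whenever the layer changes, the new position is uniform in the new layer.

Let $P$ be the transition matrix of $Y$, and let $u\ne u'$ be cells of the same ring $(x,a)$, in rounds $j$ and $j'$. Then
$$P^t(u,u')=Q^t(2j,2j')/m_x\quad\text{if }j\ne j',\qquad P^t(u,u')\le1/m_x\quad\text{if }j=j'.\tag{4}$$
Between different rings the transition probability is zero.

### Positive Instances

Follow the track according to a satisfying labeling. Each round takes $3F$ steps. Begin round $j$ at time $3Fj+\beta(j)$, and wait at junctions between rounds. The goal is reached by time $3Fk+\beta(k-1)\le T$. The path avoids all static obstacles and visits $2Fk$ cells, once each. Their total mass is $1/(2\sigma)$, divided equally among the rounds.

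Consider a visited cell $u$ of ring $(x,a)$ in round $j$. Suppose that digit $i$ of $j$ is zero, where $h\le i<2h$. For each $j'\in J_i(j)$, the path visits all $m_x$ cells of this ring in round $j'$. Since $3F\le2^i$, Observation 2 shows that the delay $\Delta$ from $u$ to any of them satisfies
$$\tfrac23\,4^i\le\Delta\le\tfrac43\,4^i+3F\cdot2^{i+1}\le4^{i+1}.$$
The two layers are at distance at most $2^{i+2}\le\min\{\Delta,5\sqrt\Delta\}$. By (4) and Lemma 2, the transition probabilities from $u$ to all these cells, over all $j'\in J_i(j)$, sum to at least $c_0/2$.

All but a fraction $4/h$ of the rounds have at least $h/4$ such digits. Lemma 3 and (3) give
$$R^*\le\frac{4+8/c_0}{2\sigma h}+\frac1{\sigma k}=O\Big(\frac1{\sigma h}\Big).\tag{5}$$

### Negative Instances

A path through a connector has risk at least $1/10$. Any other path stays on the track, so in each stage it traverses an edge between two cells. Choose one such edge per stage and call its endpoints *selected*.

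Call a layer of ring $(x,a)$ *crowded* if it contains more than $m_x/h$ selected cells. In each round, variable $x$ has exactly $m_x$ selected cells, so at most $h$ of its labels have a crowded layer.

Fix a round. Give each variable, independently, a uniform label among those with a crowded layer, or any label if there is none. A constraint whose two selected cells lie in crowded layers is satisfied with probability at least $1/h^2$. The value is at most $1/(2h^2)$, so at most half of the constraints are of this kind. Therefore the set $U$ of selected cells in uncrowded layers has size at least $Fk/2$.

Assign to each $u\in U$ a time $t(u)$ at which the path visits it. Let $Z$ count the cells $u\in U$ with $Y_{t(u)}=u$. Then $\mathbb EZ=\omega|U|\ge1/(8\sigma)$.

Each layer of a ring $(x,a)$ contains at most $m_x/h$ cells of $U$. Layers whose rounds are at cyclic distance $z$ are at distance $2z$ in the ring. By (4) and Lemma 2, every $u\in U$ satisfies
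$$\sum_{u'\in U:\ t(u')>t(u)}P^{t(u')-t(u)}(u,u')\le\frac1h\Big(1+2\sum_{z=1}^{k/2}\frac1z\Big)\le\frac{1+4h}h\le5.$$
Thus $\mathbb EZ^2\le11\,\mathbb EZ$. By the second-moment bound and (3), the path meets $X$ with probability at least
$$\frac1{88\sigma}-\frac1{\sigma k}\ge\frac1{100\sigma}.\tag{6}$$

### Putting the Bounds Together

Negative instances have $R^*\ge1/(100\sigma)$. Comparing with (5) gives a gap of $\Omega(h)=\Omega(\log n)$, which proves the first claim.

For the second claim, use $\sigma\lceil\sqrt h\,\rceil$ independent walkers and $p_s=1-\varepsilon$. By (5) and the union bound, positive instances have $R^*=O(1/\sqrt h)$. By (6), every path in a negative instance survives with probability at most $\max\{\varepsilon,e^{-\sqrt h/100}\}$. Both bounds are at most $\varepsilon$ for large $N$. $\square$

## References

Banfi, J., Shree, V., & Campbell, M. (2020). Planning high-level paths in hostile, dynamic, and uncertain environments. *J Artif Intell Res*, 69, 297–342.

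Benjamini, I., Pemantle, R., & Peres, Y. (1995). Martin capacity for Markov chains. *Ann Probab*, 23, 1332–1346.

Dinur, I., & Steurer, D. (2014). Analytical approach to parallel repetition. In *Proc. STOC*. Full version: arXiv:1305.1979.

Heurteaux, Y. (1996). Mesure harmonique et équation de la chaleur. *Ark Mat*, 34, 119–139.

Kaczmarczyk, A., Schierreich, Š., Tanujaya, N. A., & Xu, H. (2026). Optimal path planning in hostile environments. In *Proc. ICAPS*. arXiv:2603.18958.

Kaufman, R., & Wu, J.-M. (1982). Parabolic potential theory. *J Differential Equations*, 43, 204–234.

Kumar, N., Lokshtanov, D., Saurabh, S., & Suri, S. (2021). A constant factor approximation for navigating through connected obstacles in the plane. In *Proc. SODA*.

Oliveira, R. I., & Peres, Y. (2019). Random walks on graphs: New bounds on hitting, meeting, coalescing and returning. In *Proc. ANALCO*. arXiv:1807.06858.

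Rota, G.-C. (1962). An "Alternierende Verfahren" for general positive operators. *Bull Amer Math Soc*, 68, 95–102.

Sağlam, M. (2018). Near log-convexity of measured heat in (discrete) time and consequences. In *Proc. FOCS*. arXiv:1808.06717.

Sousi, P., & Winkler, P. (2014). Mixing times and moving targets. *Combin Probab Comput*, 23, 460–476.
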